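# A short proof of second-order convergence for ARC$_q$ and trust region methods

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Dussault's convergence theorem for ARC$_q$ and trust region methods: if the objective is $\mathcal C^2$, the subproblems are solved globally and the iterates are bounded, then some cluster point is second-order critical. The proof evaluates one inequality at three radii. It uses no multiplier, no Cauchy point, no case analysis of subsequences and no Lipschitz constant. One more paragraph shows that every cluster point is second-order critical, with or without bounded iterates. We also reprove, along known lines, the $\mathcal O(\epsilon^{-3/2})$ bound for ARC$_q$, assuming a Lipschitz Hessian, objective values bounded below and a regularization weight bounded away from zero. An example shows that the bound is false without the last assumption.

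**Keywords:** Unconstrained optimization — trust region algorithms — adaptive cubic regularization — second-order convergence

## Introduction

Let $f\in\mathcal C^2(\mathbb R^n)$, not necessarily convex. Second-order methods for

$$\min_{x\in\mathbb R^n} f(x)$$

look for a point at which $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$. We call such a point *critical*, always in this second-order sense.

Gradients are row vectors and the norm is Euclidean. Write

$$q_x(d)=f(x)+\nabla f(x)d+\tfrac12d^t\nabla^2f(x)d,\qquad \Delta q_x(d)=q_x(0)-q_x(d).$$

The trust region method (TR) and the cubic regularization methods minimize a model $m_x^\beta(d)=q_x(d)+R_\beta(\|d\|)$, where

$$R_\beta(s)=\begin{cases}0&s\le\beta\\+\infty&s>\beta\end{cases}\quad\text{(TR)},\qquad\qquad R_\beta(s)=\frac{s^3}{3\beta}\quad\text{(cubic)}.$$

The original cubic method ARC [3, 4] compares the decrease of $f$ with that of $m$. Dussault's variant ARC$_q$ [8], like TR, compares it with that of $q$. Algorithm 1 covers all three.

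```
{ Given: x, β > 0, 0 < γ1 < γ2 ≤ 1 < γ3, 0 < η1 < η2 < 1. }
while x is not critical
    d ← any global minimizer of m_x^β
    Δf ← f(x) − f(x+d);  Δq ← f(x) − q_x(d);  Δm ← f(x) − m_x^β(d)
    r ← Δf/Δq  (TR, ARC_q)   or   r ← Δf/Δm  (ARC)
    if r < η1 then β ← γ1 β                   {Unsuccessful}
    else
        x ← x + d
        if r < η2 then β ← γ2 β               {Successful}
        else β ← γ3 β                         {Very successful}
```

*Algorithm 1: TR, ARC$_q$ and ARC.*

Quantities at iteration $k$ carry the index $k$, and the iteration is *accepted* if $r_k\ge\eta_1$. The algorithm stops only at a critical point, where the ratio would be undefined. In that case we extend $\{x_k\}$ as a constant sequence.

The main convergence theorem of [8] (Theorem 3.1 there) states that TR and ARC$_q$ have a critical cluster point when the iterates stay in a compact set and their objective values are bounded below. Its proof distinguishes two kinds of subsequence, according to whether $\beta_k$ stays away from zero. The first is handled by passing to the limit in the subproblems. For the second, the TR case is referred to Fletcher [10, Theorem 5.1.1]. The cubic case uses the multiplier characterization of global minimizers of the model, together with a Lipschitz constant for $\nabla^2f$. The stated hypotheses do not provide that constant, as $f(x)=|x|^{5/2}$ shows.

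Among earlier proofs for TR, that of Moré and Sorensen [12] also rests on the multiplier characterization. Fletcher's uses the two kinds of subsequence and treats slope and curvature in turn. The analyses in [7, Chapter 6] and, recently, [14] use two decrease estimates, one for the Cauchy point and one for a direction of negative curvature. General frameworks containing both TR and ARC appear in [11, 15]. Several of these works allow inexact steps, which we do not consider.

Our proof derives every estimate on the step from a single inequality, (1) below, which holds for all three methods and does not distinguish slope from curvature. This removes the multiplier theorem, the two separate decrease estimates, the subsequences and the limiting subproblem. Only elementary calculus and compactness are needed, so the theorem is obtained under its stated $\mathcal C^2$ hypothesis.

Several ingredients are borrowed. The criticality measure is that of Cartis, Gould and Toint [5], [6, Chapter 12], whose complexity analyses are the closest in method to ours. They use one such measure for each order and assume Lipschitz derivatives. Comparing the step with a trial step of the same length is a device found in Fletcher's proof, and the final contradiction from a lower bound on $\beta_k$ is classical. For TR, it is also known that expanding the radius makes every cluster point critical, under the assumptions of [7, §6.6].

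Section 1 introduces the criticality measure, and section 2 proves the inequality and its consequences. Section 3 contains the convergence theorems. Section 4 treats the complexity theorem of [8], which needs an additional hypothesis.

## 1. Necessary optimality conditions

Define

$$\phi(x)=\max_{\|v\|\le1}\Delta q_x(v)\ \ge 0 .$$

**Lemma 1.1** *The function $\phi$ is continuous, and it vanishes exactly at the critical points.*

*Proof.* Continuity follows from

$$|\phi(x)-\phi(y)|\le\|\nabla f(x)-\nabla f(y)\|+\tfrac12\|\nabla^2f(x)-\nabla^2f(y)\|.$$

If $\phi(x)=0$, then $0$ is a local minimizer of $q_x$, so $x$ is critical. If $x$ is critical, then $\Delta q_x\le0$ everywhere. ∎

## 2. Preliminary results

**Lemma 2.1** *At every iteration and for every $s\in[0,1]$,*

$$\Delta m_k=\Delta q_k-R_{\beta_k}(\|d_k\|)\ \ge\ \phi(x_k)s^2-R_{\beta_k}(s).\tag{1}$$

*Proof.* Let $v$ attain $\phi(x_k)$. Since $-v$ does no better, $\nabla f(x_k)v\le0$. Hence

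$$\Delta q_{x_k}(sv)=s^2\phi(x_k)-(s-s^2)\nabla f(x_k)v\ge s^2\phi(x_k).$$

Now use $m_{x_k}^{\beta_k}(d_k)\le m_{x_k}^{\beta_k}(sv)$ and $R_{\beta_k}(\|sv\|)\le R_{\beta_k}(s)$. ∎

We apply (1) three times. A small $s$ guarantees a decrease, $s=0$ bounds the step, and $s=\|d_k\|$ makes the two penalties cancel.

**Lemma 2.2** *Let $K$ be a nonempty compact set containing no critical point. There are $c,C,\bar\beta>0$ such that, whenever $x_k\in K$,*

*(a) $\Delta q_k\ge\Delta m_k\ge c\min(1,\beta_k)^2$;*

*(b) if $\beta_k\le\bar\beta$, then $\|d_k\|\le C\sqrt{\beta_k}$ and iteration $k$ is very successful.*

*Proof.* By Lemma 1.1, there is $\mu\in(0,1]$ with $\phi\ge\mu$ on $K$.

(a) Take $s=\mu\min(1,\beta_k)$. Both penalties satisfy $R_{\beta_k}(s)\le\mu s^2/3$, so (1) gives the claim with $c=2\mu^3/3$.

(b) Let $M\ge1$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ on $K$. Since $\nabla^2f$ is uniformly continuous on bounded sets, Taylor's formula gives $\rho\in(0,1]$ such that

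$$|f(x+d)-q_x(d)|\le(1-\eta_2)\mu\|d\|^2\qquad(x\in K,\ \|d\|\le\rho).\tag{2}$$

Put $C=\sqrt{6M}$ and $\bar\beta=\rho^2/(6M)$. Let $\beta_k\le\bar\beta$ and $t=\|d_k\|$, which is positive by (a).

We first check that $t^2\le6M\beta_k$. For TR this follows from $t\le\beta_k\le1$. For the cubic model, (1) with $s=0$ gives $t^3/(3\beta_k)\le\Delta q_k\le M(t+t^2)$, so

$$t^2\le3M\beta_k(1+t)\le\tfrac12(1+t).$$

The outer inequality forces $t\le1$, and the first one then gives $t^2\le6M\beta_k$.

In particular $t\le\rho\le1$, and (1) with $s=t$ gives $\Delta q_k\ge\mu t^2$. By (2),

$$\Delta f_k\ge\Delta q_k-(1-\eta_2)\mu t^2\ge\eta_2\Delta q_k\ge\eta_2\Delta m_k .$$

Thus $r_k\ge\eta_2$ for either choice of ratio. ∎

Part (a) with $K=\{x_k\}$ shows that the denominators in Algorithm 1 are positive. Consequently $f(x_k)$ is nonincreasing, and for all three methods

$$f(x_k)-f(x_{k+1})\ge\eta_1\Delta m_k\quad\text{at every accepted iteration.}\tag{3}$$

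## 3. Global convergence

The next statement contains [8, Theorem 3.1].

**Theorem 3.1** *Let $f\in\mathcal C^2(\mathbb R^n)$, and let $\{x_k\}$ be generated by any of the three variants of Algorithm 1. If $\{x_k\}$ is bounded, it has a cluster point $\bar x$ with $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)\succeq0$.*

*Proof.* Suppose not. Then the algorithm never stops, and the closure $K$ of the set of iterates is compact and contains no critical point. By Lemma 2.2(b), $\beta_k$ can decrease only when it exceeds $\bar\beta$, so $\beta_k\ge\min(\beta_0,\gamma_1\bar\beta)$ for all $k$. Infinitely many iterations are therefore accepted, since otherwise $\beta_k\to0$. By (3) and Lemma 2.2(a), each of them lowers $f$ by at least a fixed positive amount. This is impossible because $f$ is bounded on $K$. ∎

The main theorem is now proved. Since $\gamma_3>1$, the same lemma yields a stronger result. It contains Corollaries 3.2 and 3.3 of [8] without their Lipschitz assumption.

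**Theorem 3.2** *Let $f\in\mathcal C^2(\mathbb R^n)$, and let $\{x_k\}$ be generated by any of the three variants of Algorithm 1. Then every cluster point of $\{x_k\}$ is critical.*

*Proof.* Suppose that a cluster point $\bar x$ is not critical, so that the algorithm never stops. By Lemma 1.1, some closed ball $K$ with center $\bar x$ and radius $2\tau>0$ contains no critical point. With the constants of Lemma 2.2, choose $b>0$ so small that

$$\gamma_3b\le\bar\beta\qquad\text{and}\qquad C\sqrt b\,\sum_{l\ge0}\gamma_3^{-l/2}\le\tau .$$

The monotone sequence $f(x_k)$ converges to $f(\bar x)$, so its decrements tend to zero. By (3) and Lemma 2.2(a), there is $k_0$ such that

$$\beta_j<b\quad\text{for every accepted iteration } j\ge k_0\text{ with }x_j\in K.\tag{4}$$

Take $k\ge k_0$ with $\|x_k-\bar x\|\le\tau$. Unsuccessful iterations keep $x$ fixed and multiply $\beta$ by $\gamma_1$. By Lemma 2.2(b), we may therefore increase $k$, without changing $x_k$, until iteration $k$ is accepted.

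We claim that $x_j\in K$ and $\beta_j<b$ for all $j\ge k$. For $j=k$ this follows from (4). If it holds for $k,\dots,j$, these iterations are very successful. Thus $\beta_i=\gamma_3^{\,i-j}\beta_j$ for $k\le i\le j$, and

$$\|x_{j+1}-x_k\|\le C\sum_{i=k}^j\sqrt{\beta_i}\le\tau .$$

Hence $x_{j+1}\in K$. Since $\beta_{j+1}<\gamma_3b\le\bar\beta$, iteration $j+1$ is accepted, and (4) gives $\beta_{j+1}<b$. This proves the claim.

All iterations $j\ge k$ are then very successful, so $\beta_j=\gamma_3^{\,j-k}\beta_k\to\infty$. This contradicts $\beta_j<b$. ∎

Both proofs remain valid with the *capped update* $\beta\leftarrow\min(\gamma_3\beta,\beta_{\max})$ at very successful iterations, where $\beta_{\max}\ge\beta_0$. It suffices to take $\bar\beta\le\beta_{\max}$.

## 4. Complexity bounds

This section concerns ARC$_q$, and we write $\alpha_k$ for $\beta_k$. For $\epsilon>0$, let $k(\epsilon)$ be the first index with $\|\nabla f(x_k)\|\le\epsilon$.

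Theorem 4.2 of the manuscript [8] asserts that $k(\epsilon)=\mathcal O(\epsilon^{-3/2})$, with no upper bound on $\alpha_k$. Its inequality (9) needs such a bound, and Dussault and Orban include one when they restate the result [9, Assumption 2.5 and Theorem 2.3]. We prove that version and then show that the unrestricted statement is false.

The proof of the upper bound avoids the multiplier theorem, but it is not new. It follows [1, 4], with a sign observation found in [13].

**Theorem 4.1 (Complexity bound)** *Assume that $\nabla^2f$ is Lipschitz on $\mathbb R^n$ with constant $L_H>0$. Assume that the ARC$_q$ iterates satisfy $f(x_k)\ge f_{\rm low}$ and $\alpha_k\le\alpha_{\max}$ for all $k$; the latter may be enforced by the capped update. Put*

$$\frac1{L_0}=\min\Big(\alpha_0,\frac{\gamma_1(1-\eta_2)}{L_H}\Big),\qquad \kappa_g=\Big(\frac{L_H}2+L_0\Big)^{-1/2},\qquad L^s=\frac{2\alpha_{\max}(f(x_0)-f_{\rm low})}{\eta_1\kappa_g^3}.$$

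*Then at most $1+L^s\epsilon^{-3/2}$ iterations before $k(\epsilon)$ are accepted, and*

$$k(\epsilon)\le1+\frac{\log(\gamma_3/\gamma_1)\,L^s\epsilon^{-3/2}+\log(\alpha_0L_0)}{\log(1/\gamma_1)} .$$

*Proof.* Let $t=\|d_k\|$. The gradient of the model vanishes at $d_k$, so $\nabla q_{x_k}(d_k)=-t\,d_k^t/\alpha_k$. Comparing $d_k$ with $-d_k$ gives $\nabla f(x_k)d_k\le0$. Therefore

$$\Delta q_k=-\tfrac12\big(\nabla f(x_k)+\nabla q_{x_k}(d_k)\big)d_k\ge\frac{t^3}{2\alpha_k}.$$

As $|\Delta f_k-\Delta q_k|\le L_Ht^3/6$, the iteration is very successful whenever $\alpha_k\le(1-\eta_2)/L_H$. Hence $\alpha_k\ge1/L_0$ for all $k$, and

$$\|\nabla f(x_k+d_k)\|\le\|\nabla q_{x_k}(d_k)\|+\tfrac12L_Ht^2\le t^2/\kappa_g^2 .$$

An accepted iteration with $k+1<k(\epsilon)$ thus lowers $f$ by at least $\eta_1\kappa_g^3\epsilon^{3/2}/(2\alpha_{\max})$.

Let $0\le N<k(\epsilon)$, and let $S$ be the number of accepted iterations among the first $N$. Then

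$$S\le L^s\epsilon^{-3/2},\qquad 1/L_0\le\alpha_N\le\alpha_0\gamma_3^S\gamma_1^{N-S}.$$

Taking logarithms bounds $N$, so $k(\epsilon)$ is finite. Both claims follow with $N=k(\epsilon)-1$, the case $k(\epsilon)=0$ being trivial. ∎

If $\alpha_k$ grows geometrically, the regularization fades and ARC$_q$ can imitate the slow convergence of Newton's method found in [2]. The following construction adapts the idea of that two-dimensional example.

**Proposition 4.2** *Fix $p\in(3/2,2)$ and any admissible parameters in Algorithm 1, with no cap. There is a bounded $f\in\mathcal C^\infty(\mathbb R^2)$, with bounded derivatives of every order, on which ARC$_q$ started at $0$ makes only very successful iterations and $k(\epsilon)>\epsilon^{-p}-1$ for all $\epsilon>0$.*

*Proof.* Let $H=\operatorname{diag}(1,0)$ and $x_0=0$. For $k\ge0$ define

$$a_k=(k+1)^{-1/p},\qquad d_k=(a_k,1)^t,\qquad x_{k+1}=x_k+d_k,\qquad \alpha_k=\alpha_0\gamma_3^k,$$

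$$g_k=-d_k^t\Big(H+\frac{\|d_k\|}{\alpha_k}I\Big),\qquad f_k=\sum_{j\ge k}\Big(\frac{a_j^2}2+\frac{\|d_j\|^3}{\alpha_j}\Big).$$

The series converges because $p<2$, $\gamma_3>1$ and $\|d_j\|\le\sqrt2$. The quadratics $Q_k(d)=f_k+g_kd+\frac12d^tHd$ have uniformly bounded coefficients and satisfy $Q_k(d_k)=f_{k+1}$.

Take a smooth $\psi$ that equals $1$ near $0$ and is supported in the ball of radius $1/3$. Set

$$f(x)=\sum_{k\ge0}\psi(x-x_k)\,Q_k(x-x_k).$$

The second coordinate of $x_k$ is $k$, so the supports are disjoint and the sum is locally finite. Thus $f$ is smooth, $f$ and each of its derivatives are bounded, and $q_{x_k}=Q_k$.

The cubic model at $(x_k,\alpha_k)$ is strictly convex, and its gradient vanishes at $d_k$ by the choice of $g_k$. So $d_k$ is its unique minimizer. Since $f(x_{k+1})=Q_k(d_k)$, we have $r_k=1$. By induction, the algorithm generates exactly these sequences.

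Finally, $\|\nabla f(x_k)\|=\|g_k\|>a_k$, so $\|\nabla f(x_k)\|\le\epsilon$ requires $k+1>\epsilon^{-p}$. ∎

Assuming bounded iterates does not restore the bound stated in [8]. Replace $Q_N$ by the constant $f_N$ and drop the later terms. The algorithm then stops at $x_N$, and $k(\epsilon)=\epsilon^{-p}$ for $\epsilon=N^{-1/p}$. Meanwhile $L_H$ and $f(x_0)-\inf f$ remain bounded independently of $N$.

## Conclusion

For $\mathcal C^2$ objectives and globally solved subproblems, second-order convergence of TR, ARC$_q$ and ARC follows from comparing the step with the multiples of one vector. The three methods share the proof, and none needs a Lipschitz Hessian. The $\mathcal O(\epsilon^{-3/2})$ bound for ARC$_q$ requires more: even for smooth bounded objectives with a Lipschitz Hessian, it can fail when $\alpha_k$ is allowed to grow without limit.
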